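# Aligning a Rotated Square: Short Proofs for Canonical Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi, Zeng, Buchanan and Ma proved that a rotated square is expensive to approximate with an axis-aligned low-rank grid, and that alternating between factorization and rotation recovers its rank-one form at a linear rate. We give short proofs of both theorems. We obtain (1) the approximation bound by cutting the image into triangular submatrices, and (2) the convergence theorem by comparing a solution of the heat equation with one polynomial. The conclusions are also stronger. The approximation bound holds for ranks proportional to the resolution, and the algorithm converges from almost every initial angle, where the original guarantee was probability 4/7.

## 1. Introduction

The cost of describing a picture depends on how it is held. An upright square is a product of two intervals, while the same square standing on a corner has rows of every width. Factored representations of images and scenes [3] are sensitive to this difference. Yi, Zeng, Buchanan and Ma [10] address it with TILTED, a family of neural fields that learn rotations along with their factors.

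Their main guarantee, Theorem D.2 of [10], says that an alternating version of this procedure recovers both the pose and the factor of a rotated square. Its companion, Theorem D.1, bounds the error incurred when the rotation is left out. The appendix that proves them contains nineteen lemmas, some of which use computer algebra or numerical checks. We reprove both theorems with three lemmas. The only result we cite in a proof is the maximum principle for the heat equation.

**(1)** We prove the approximation bound directly on the pixel grid (Appendix A.1). The admissible rank grows from order $n^{2/19}$ to order $n$, which confirms a conjecture stated after Theorem D.1 of [10].

**(2)** We show that the alignment gradient at angular error $\theta$ lies between two positive multiples of $\sin4\theta$. Linear convergence then follows from a scalar recursion with no error term (Appendix A.2).

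**(3)** We control the final factorization by trapping it between two indicator functions, which removes the need for eigenvector perturbation theory (Appendix A.2).

## 2. Related Work

### 2.1. Low-Rank Grids and Rotations

Searching for a change of coordinates that lowers the rank of an image goes back to Zhang et al. [11]. Obukhov et al. [8] measured how factored neural fields degrade under rotation.

The only earlier proofs of the two theorems that we know are those of [10]. From that paper we take the model, the algorithm and the division of its analysis into three stages. We also reuse three of its observations, and verify each one here: the rough factor is close to a cosine; oppositely rotated copies of the rough image can be compared on a wedge; and a slightly rotated square contains a slightly smaller upright one. The remaining steps change as follows.

| Step | Argument in [10] | Argument here |
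|---|---|---|
| Rank bound | Continuum spectrum, smoothing, Poisson summation, Ky Fan norms | Disjoint triangular submatrices |
| Rough factor | Full diagonalization | One eigenfunction |
| Gradient bounds | Case analysis of Gaussian integrals, Taylor estimates, numerical checks | Polar coordinates and one polynomial |
| Descent | Recursion with additive errors | One potential function |
| Refined factor | Spectral gap and the Davis–Kahan theorem | Pointwise bounds |

The singular values of the triangular all-ones matrix are classical. Together with the Eckart–Young theorem [4], they would give another ending to our first proof. Milo [7] bounds the rank of triangular matrices under entrywise perturbations, which is a different error model.

### 2.2. Monotonicity Under Gaussian Smoothing

Hall, Kanter and Perlman [6] studied how the Gaussian measure of a square varies under rotation. Pinelis [9, Theorem 2.3] proved that Gaussian smoothing preserves Schur-concavity in the squared coordinates. In the plane, this property means that a function increases along each circle from an axis to a diagonal. The sign assertion within our Lemma A.3 is an instance of his theorem. We need a quantitative version, and we prove both together.

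Using the maximum principle to propagate monotonicity is a standard technique; see [2] for a recent example. Our last stage uses the familiar idea of an invariant cone for a positive kernel, as in [1].

## 3. What a Rotation Costs, and How to Undo It

Let $X_\natural=u_\natural u_\natural^*$ be the indicator of an upright square. Rotating it by $\pi/4$ gives a diamond, which we sample on an $n\times n$ grid to obtain a matrix $\boldsymbol X$.

**Theorem 1** (informal version of Theorem A.1). *For ranks $k$ up to a constant fraction of $n$, every rank-$k$ approximation of $\boldsymbol X$ has mean squared error at least $c/(1+k)$.*

One corner of the diamond contains on the order of $(n/k)^2$ disjoint triangular submatrices of size about $2k$. Each of them forces a squared error of order $k$.

**Theorem 2** (informal version of Theorem A.2). *In the continuum model, fit a rank-one factor to the diamond, align by gradient descent with a constant step, and fit again. For almost every initial angle, the output converges linearly to the true rotation and factor, up to the symmetries of the square.*

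The main difficulty is to show that the alignment gradient survives the Gaussian smoothing in the loss. In polar coordinates, the angular derivative of the limiting rough image is at least a multiple of $(1-r^2)r^4\sin4\phi$ on the wedge $0\le\phi\le\pi/4$. Smoothing is heat flow, and in time $z$ heat flow takes this polynomial to
$$(1-r^2-20z)\,r^4\sin4\phi .$$
The maximum principle preserves the comparison. Integrating along the boundary of the square then bounds the gradient from below.

## 4. Conclusion

Both guarantees of [10] follow from elementary comparisons, with wider ranges of parameters than originally stated. As in [10], the convergence theorem concerns the alternating algorithm in the continuum with true angle $\pi/4$. We do not treat simultaneous updates of the factor and the rotation, or resampling on a finite grid.

## A. Proofs for Section 3

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the $L^2$ or Euclidean inner product and norm, $\operatorname{Lip}$ for the Lipschitz constant, and $x_+=\max\{x,0\}$. We identify a kernel $K\in L^2(\mathbb R^2)$ with the operator $Kf(s)=\int K(s,t)f(t)\,dt$, whose operator norm is at most $\|K\|_2$. The kernel $uu^*$ is $u(s)u(t)$.

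Rotation of the plane by $\theta$ is $\tau_\theta$. The centered Gaussian density on $\mathbb R^2$ with covariance $v\,\mathrm{Id}$ is $\varphi_v$, and convolution with $\varphi_0$ is the identity. These convolutions commute with rotations and reflections, and they do not increase Lipschitz constants.

Square brackets denote polar coordinates: $W[r,\phi]=W(r\cos\phi,r\sin\phi)$. Put
$$d(\phi)=\operatorname{dist}\left(\phi,\tfrac\pi2\mathbb Z\right)\in[0,\tfrac\pi4].$$
We call $W$ *square-symmetric* if $W[r,\phi]=W[r,d(\phi)]$, that is, if it is invariant under the eight symmetries of the upright square. This holds for $uu^*$ when $u$ is even, and it is preserved by Gaussian smoothing.

**Problem setup.** As in both theorems of [10], fix $\alpha=1/\sqrt2$ and $\nu_\natural=\pi/4$. Set
$$u_\natural=\mathbf 1_{[-\alpha,\alpha]},\qquad X_\natural=u_\natural u_\natural^*,\qquad X_\theta=X_\natural\circ\tau_\theta .$$
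Then $X_\theta$ is $\pi/2$-periodic in $\theta$, and $X_{\pm\pi/4}$ is the diamond
$$D(s,t)=\mathbf 1_{|s|+|t|\le1}.$$

### A.1. Proofs for Theorem 1

**Problem setting.** Let $s_i=-1+2i/(n-1)$ for $0\le i<n$, and let $\boldsymbol X_{ij}=D(s_i,s_j)$. Write $L_p$ for the $p\times p$ matrix with entries $\mathbf 1_{i\ge j}$.

**Main result.**

**Theorem A.1.** *Let $k\ge0$ and $n\ge8(k+1)$. Every $\hat{\boldsymbol X}\in\mathbb R^{n\times n}$ of rank at most $k$ satisfies*
$$\frac1{n^2}\|\hat{\boldsymbol X}-\boldsymbol X\|_{\mathrm F}^2\ge\frac1{1024(k+1)}.$$

*Proof.* Put $m=\lfloor n/2\rfloor-1\ge n/4$. For $1\le i,j\le m$, both $s_i$ and $s_j$ are negative, so $\boldsymbol X_{ij}=1$ exactly when $i+j\ge m+1$. Reversing the columns of this submatrix gives $L_m$.

Put $\ell=2k+2\le m$ and $b=\lfloor m/\ell\rfloor\ge n/(16(k+1))$. Sort the first $b\ell$ rows and columns of $L_m$ by their residues modulo $b$. This produces $b^2$ disjoint submatrices of size $\ell\times\ell$. Each has entries $\mathbf 1_{x\ge y}$ or $\mathbf 1_{x>y}$, so each contains $L_{2k+1}$.

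The corresponding submatrices of $\hat{\boldsymbol X}$ have rank at most $k$. Applying Lemma A.1 to each one gives
$$\|\hat{\boldsymbol X}-\boldsymbol X\|_{\mathrm F}^2\ge b^2\,\frac{k+1}4\ge\frac{n^2}{1024(k+1)}.\qquad\blacksquare$$

**Remark A.1.** Theorem A.1 contains Theorem D.1 of [10], whose proof and informal statement use the range $k\le cn^{1/9.5}$. The formal statement there prints $n\ge C'k^{1/9.5}$. We read that exponent as $9.5$, since the printed condition would allow $k=n$.

**Remark A.2.** The order $1/k$ is sharp. Adjacent rows of $\boldsymbol X$ differ in at most two entries. For $k\ge1$, split the rows into $k$ consecutive bands of height at most $\lceil n/k\rceil$, and replace each row by the first row of its band. The result has rank at most $k$ and mean squared error at most $2/k$.

#### A.1.1. Supporting Results

**Lemma A.1.** *If $M\in\mathbb R^{p\times p}$ has rank at most $k\le p$, then $\|L_p-M\|_{\mathrm F}^2\ge(p-k)/4$.*

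*Proof.* Any vector $v$ is recovered from $L_pv$ by taking consecutive differences, so $\|v\|_2\le2\|L_pv\|_2$. Choose orthonormal vectors $v_1,\dots,v_{p-k}$ in $\ker M$. Then
$$\|L_p-M\|_{\mathrm F}^2\ge\sum_i\|(L_p-M)v_i\|_2^2=\sum_i\|L_pv_i\|_2^2\ge\frac{p-k}4.\qquad\blacksquare$$

### A.2. Proofs for Theorem 2

**Problem setup.** The objective of [10] is
$$\mathcal L^\sigma(\nu,u)=\tfrac12\left\|\varphi_{\sigma^2}*\left(X_{\nu-\nu_\natural}-uu^*\right)\right\|_2^2 .$$
Factorization uses the power method on the symmetrized kernel
$$A_\nu(s,t)=\tfrac12\left(X_{\nu-\nu_\natural}(s,t)+X_{\nu-\nu_\natural}(t,s)\right).$$
Its output after $k$ steps from $u$ is the normalized iterate times the square root of its Rayleigh quotient. Equivalently,
$$\mathsf P(k,u,\nu)=\frac{\langle f,A_\nu f\rangle^{1/2}}{\|f\|_2^2}\,f,\qquad\text{where $f$ is any positive multiple of }A_\nu^ku. \tag{A.1}$$

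**The algorithm.** We analyze the three stages of [10] without modification.

1. *Rough representation.* Set $u_0=\mathbf 1_{[-1,1]}$ and $u_{\rm rough}=\mathsf P(T_{\rm rough},u_0,0)$.
2. *Alignment.* Draw $\nu_0$ uniformly from $[0,2\pi]$. Iterate $\nu_{k+1}=\nu_k-\beta\nabla_\nu\mathcal L^\sigma(\nu_k,u_{\rm rough})$, and set $\hat\nu=\nu_{T_\nu}$.
3. *Refined representation.* Set $\hat u=\mathsf P(T_u,u_{\rm rough},\hat\nu)$.

The angular errors up to symmetry are $\delta_k=d(\nu_k-\nu_\natural)$ and $\hat\delta=d(\hat\nu-\nu_\natural)$.

**Main result.**

**Theorem A.2.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that*
$$0\le\sigma\le\tfrac1{10},\qquad0<\beta\le\tfrac1{12},\qquad T_{\rm rough}\ge C_0,\qquad T_u\ge1 .$$

*(a) If $\delta_0<\pi/4$, which holds almost surely, then $\tan2\delta_k\le e^{-2c_0\beta k}\tan2\delta_0$ for all $k\ge0$.*

*(b) If $\hat\delta\le1/256$, then $\|\hat u-u_\natural\|_2^2\le5\hat\delta$.*

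*(c) If $0<\varepsilon\le1/768$ and $T_\nu\ge-\log(3\varepsilon)/(c_0\beta)$, then with probability at least $1-2\varepsilon$,*
$$d(\hat\nu-\nu_\natural)\le3\varepsilon,\qquad\|\hat u-u_\natural\|_2\le4\sqrt\varepsilon .$$

*Proof.* Let $g(s)=\cos(\pi s/2)\mathbf 1_{|s|\le1}$ and $\lambda=4/\pi$. Take $c_0$ from Lemma A.3.

**Rough factorization stage.** Here $A_0=D$, which acts by
$$Df(s)=\int_{|t|\le(1-|s|)_+}f(t)\,dt. \tag{A.2}$$
This formula shows that $u_{\rm rough}$ is nonzero, nonnegative, even, nonincreasing in $|s|$ and supported in $[-1,1]$.

Direct integration gives $Dg=\lambda g$, $\|g\|_2=1$ and $\langle u_0,g\rangle=\lambda$. Since $\pi^2<10$,
$$\|D-\lambda gg^*\|_2^2=2-\lambda^2<\lambda^2/4 .$$
The self-adjoint operator $D$ therefore maps $g^\perp$ to itself with norm at most $\lambda/2$.

Let $f_k=\lambda^{-k-1}D^ku_0$. Then $f_0-g\in g^\perp$ and $f_k-g=(D/\lambda)^k(f_0-g)$, so $\|f_k-g\|_2=O(2^{-k})$. By (A.2), we have $\|Df\|_\infty\le\sqrt2\|f\|_2$ and $\operatorname{Lip}(Df)\le2\|f\|_\infty$. Using these bounds in the last two steps of the iteration gives
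$$\|f_k-g\|_\infty+\operatorname{Lip}(f_k-g)=O(2^{-k})\qquad(k\ge2).$$

For $k=T_{\rm rough}$, formula (A.1) gives $u_{\rm rough}=(\sqrt\lambda+O(2^{-k}))f_k$. By the product rule, the kernel $E=u_{\rm rough}u_{\rm rough}^*-\lambda gg^*$ has $\operatorname{Lip}(E)=O(2^{-k})$. All implied constants are absolute. We can thus choose $C_0\ge2$ so that $T_{\rm rough}\ge C_0$ implies
$$\operatorname{Lip}(E)\le\min\{1,(\lambda-1)c_0\}. \tag{A.3}$$

**Alignment stage.** Smoothing commutes with rotation, so only the cross term in the loss depends on the angle:
$$\mathcal L^\sigma(\nu_\natural+\theta,u)=\text{const}-\langle X_\theta,\varphi_{2\sigma^2}*uu^*\rangle .$$
In the notation of Lemma A.2, the gradient is therefore the odd, $\pi/2$-periodic function
$$G(\theta):=\nabla_\nu\mathcal L^\sigma(\nu_\natural+\theta,u_{\rm rough})=\lambda\Gamma_{gg^*}(\theta)+\Gamma_E(\theta).$$
Since $\operatorname{Lip}(gg^*)\le\pi/2$, Lemmas A.2 and A.3 together with (A.3) give
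$$c_0\sin4\theta\le G(\theta)\le3\sin4\theta\qquad(0\le\theta\le\pi/4). \tag{A.4}$$

The symmetries of $G$ imply $\delta_{k+1}=d(\delta_k-\beta G(\delta_k))$. If $\delta_k=0$, then $\delta_{k+1}=0$. If $0<\delta_k<\pi/4$, then
$$0<\beta G(\delta_k)\le\tfrac14\sin4\delta_k<\delta_k,$$
so $\delta_{k+1}=\delta_k-\beta G(\delta_k)\in(0,\delta_k)$. For $\psi\in[\delta_{k+1},\delta_k]$ we have $\sin4\psi\le\sin4\delta_k+4\beta G(\delta_k)\le2\sin4\delta_k$. Hence
$$\log\frac{\tan2\delta_k}{\tan2\delta_{k+1}}=\int_{\delta_{k+1}}^{\delta_k}\frac{4\,d\psi}{\sin4\psi}\ge\frac{2\beta G(\delta_k)}{\sin4\delta_k}\ge2c_0\beta .$$
This proves (a).

**Refined factorization stage.** Suppose $\hat\delta\le1/256$, and put
$$q=1+\hat\delta,\qquad I=[-\alpha/q,\alpha/q],\qquad J=[-q\alpha,q\alpha],$$
so that $|J|=q^2|I|$. Rotation by $\pm\hat\delta$ increases the $\ell^\infty$ norm of a point by a factor of at most $\cos\hat\delta+\sin\hat\delta\le q$. The rotated square thus lies between $I^2$ and $J^2$, and $A=A_{\hat\nu}$ satisfies, pointwise,
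$$\mathbf 1_I\mathbf 1_I^*\le A\le\mathbf 1_J\mathbf 1_J^*. \tag{A.5}$$

Call $f\ge0$ *balanced* if $0<\int_Jf\le q^3\int_If$. The function $u_{\rm rough}$ is balanced because it is nonincreasing in $|s|$. If $f$ is balanced, then by (A.5) the function $h=Af/\int_If$ satisfies
$$\mathbf 1_I\le h\le q^3\mathbf 1_J. \tag{A.6}$$
Such an $h$ is balanced in turn, since
$$\frac{\int_Jh}{\int_Ih}\le1+q^3(q^2-1)\le q^3 .$$
The last inequality follows on multiplying $q^3(q+1)\le3\le q^2+q+1$ by $q-1$.

By induction, for every $T_u\ge1$ some positive multiple $h$ of $A^{T_u}u_{\rm rough}$ satisfies (A.6). From (A.5) and (A.6),
$$|I|\le\langle h,Ah\rangle^{1/2}\le q^5|I|,\qquad|I|\le\|h\|_2^2\le q^8|I| .$$
Formula (A.1) now gives $q^{-8}\mathbf 1_I\le\hat u\le q^8\mathbf 1_J$, and $u_\natural$ lies between the same two functions. We also have $1-q^{-16}\le16\hat\delta$, $|I|\le\sqrt2$ and $|J|-|I|\le2\sqrt2\,\hat\delta$. Therefore
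$$\|\hat u-u_\natural\|_2^2\le(q^8-q^{-8})^2|I|+q^{16}(|J|-|I|)\le\sqrt2\,q^{16}\left(256\hat\delta^2+2\hat\delta\right)\le3\sqrt2\,e^{1/16}\hat\delta\le5\hat\delta .$$
This proves (b).

**Concluding the result.** The initial error $\delta_0$ is uniform on $[0,\pi/4]$. Thus $\tan2\delta_0\le1/(3\varepsilon)$ except with probability $\frac2\pi\arctan(3\varepsilon)\le2\varepsilon$. When this bound holds, (a) gives
$$\hat\delta\le\tan2\hat\delta\le\frac{(3\varepsilon)^2}{3\varepsilon}=3\varepsilon\le\frac1{256}.$$
Then (b) gives $\|\hat u-u_\natural\|_2\le\sqrt{15\varepsilon}\le4\sqrt\varepsilon$, which proves (c). $\blacksquare$

**Remark A.3.** Theorem D.2 of [10] assumes $\sigma^2\le10^{-4}$, $\beta\le c_1$, $0<\varepsilon\le1/768$, and
$$T_{\rm rough}\ge-C_1\log(\sigma^2\varepsilon),\qquad T_\nu\ge-C_2\log(3\varepsilon)/\beta,\qquad T_u\ge16 .$$
It concludes that $d(\hat\nu-\nu_\natural)\le3\varepsilon$ and $\|\hat u-u_\natural\|_2\le31\sqrt\varepsilon$ with probability at least $4/7$. Since $-\log(\sigma^2\varepsilon)\ge1$, this follows from part (c) with $c_1=1/12$, $C_1=C_0$ and $C_2=1/c_0$.

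#### A.2.1. Supporting Results

For $\alpha\le r\le1$, put $a(r)=\arccos(\alpha/r)\in[0,\pi/4]$.

**Lemma A.2.** *Let $W$ be Lipschitz, compactly supported and square-symmetric, and let $V=\varphi_{2\sigma^2}*W$. Then*
$$\Gamma_W(\theta):=-\frac{d}{d\theta}\langle X_\theta,V\rangle=4\int_\alpha^1\Big(V[r,\theta+a(r)]-V[r,\theta-a(r)]\Big)\,r\,dr. \tag{A.7}$$
*This function is linear in $W$, and it is odd and $\pi/2$-periodic in $\theta$. For $0\le\theta\le\pi/4$,*
$$|\Gamma_W(\theta)|\le\operatorname{Lip}(W)\sin4\theta .$$

*Proof.* The square with indicator $X_\theta$ contains the disk of radius $\alpha$ and lies in the unit disk. On the circle of radius $r\in(\alpha,1)$, it omits four arcs of half-width $a(r)$, centered at the angles $-\theta+j\pi/2$. Since $V[r,\cdot]$ is even and $\pi/2$-periodic,
$$\langle X_\theta,V\rangle=\int_{\|x\|_2\le1}V(x)\,dx-4\int_\alpha^1\int_{\theta-a(r)}^{\theta+a(r)}V[r,\phi]\,d\phi\;r\,dr .$$
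Differentiating gives (A.7), from which linearity and the symmetries follow.

An odd, $\pi/2$-periodic function vanishes at $0$ and $\pi/4$. Also, (A.7) and $\int_\alpha^1r\,dr=1/4$ give $\operatorname{Lip}(\Gamma_W)\le2\operatorname{Lip}(W)$. The bound now follows from $2\min\{\theta,\pi/4-\theta\}\le\sin4\theta$. $\blacksquare$

**Lemma A.3.** *Let $g(s)=\cos(\pi s/2)\mathbf 1_{|s|\le1}$. There is an absolute constant $c_0>0$ such that, for $0\le\sigma\le1/10$ and $0\le\theta\le\pi/4$,*
$$\Gamma_{gg^*}(\theta)\ge c_0\sin4\theta .$$

*Proof.* Let $W=gg^*$. We work on the wedge $0\le\phi\le\pi/4$, with $(s,t)=(r\cos\phi,r\sin\phi)$.

**Before smoothing.** The Taylor series $\tan x=x+x^3/3+\cdots$ has nonnegative coefficients. Hence, for $0<t<s<1$,
$$\partial_\phi W=s\,\partial_tW-t\,\partial_sW=\frac\pi2\,W\,st\left(\frac{\tan(\pi s/2)}s-\frac{\tan(\pi t/2)}t\right)\ge\frac{\pi^4}{48}\,W\,st(s^2-t^2).$$
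Here $\pi^4/48>2$ and $st(s^2-t^2)=\frac14r^4\sin4\phi$. Concavity of the cosine gives
$$W\ge(1-s)(1-t)\ge\tfrac14(1-s^2)(1-t^2)\ge\tfrac14(1-r^2)_+ .$$
Therefore
$$\partial_\phi W\ge\tfrac18(1-r^2)_+\,r^4\sin4\phi. \tag{A.8}$$
This also holds where $s>1$, because both sides vanish there.

Fix $a\in[0,\pi/4]$. On the wedge,
$$\cos4(\phi-a)-\cos4(\phi+a)=2\sin4a\sin4\phi\ge0,$$
so $d(\phi-a)\le d(\phi+a)$. Since $W$ is Lipschitz and square-symmetric, integrating (A.8) between these two angles gives
$$W[r,\phi+a]-W[r,\phi-a]\ge\tfrac1{16}\sin4a\,(1-r^2)_+\,r^4\sin4\phi. \tag{A.9}$$

**After smoothing.** For $0\le z\le1/100$, put $V_z=\varphi_{2z}*W$ and
$$H_z[r,\phi]=V_z[r,\phi+a]-V_z[r,\phi-a],\qquad B_z[r,\phi]=\tfrac1{16}\sin4a\,(1-r^2-20z)\,r^4\sin4\phi .$$
Both functions are continuous up to $z=0$ and solve the heat equation $\partial_z=\Delta$ for $z>0$. For $H$, this is because $\Delta$ commutes with rotations. For the polynomial $B$, it follows from
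$$\Delta(r^4\sin4\phi)=0,\qquad\Delta(r^6\sin4\phi)=20\,r^4\sin4\phi .$$

Consider the sector $0<\phi<\pi/4$, $0<r<R$, where $R>1$.

- At $z=0$, inequality (A.9) says that $H_0\ge\max\{B_0,0\}$.
- On the two straight sides, $B_z=0$, and $H_z=0$ because $V_z$ is square-symmetric.
- On the arc $r=R$, we have $B_z\le0$. There $H_z\to0$ uniformly as $R\to\infty$, because $W$ is bounded and compactly supported.

Apply the maximum principle (Appendix A.3) to $H$ and to $H-B$, and let $R\to\infty$. We obtain $H_z\ge\max\{B_z,0\}$ on the whole wedge.

**Integration.** Use this bound in (A.7) with $z=\sigma^2$, $\phi=\theta$ and, at each radius, $a=a(r)$. Since $20\sigma^2\le1/5$, we get $\Gamma_{gg^*}(\theta)\ge c_0\sin4\theta$ with
$$c_0=\frac14\int_\alpha^1\left(\tfrac45-r^2\right)_+r^5\sin\big(4a(r)\big)\,dr .$$
The integrand is nonnegative, and it is positive when $1/2<r^2<4/5$. Thus $c_0>0$. $\blacksquare$

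### A.3. Background on the Maximum Principle

Lemma A.3 uses the following standard fact [5, §2.3.3, Theorem 4].

*Let $\Omega\subset\mathbb R^2$ be bounded and open, and let $Z>0$. Suppose that $F$ is continuous on $\overline\Omega\times[0,Z]$, and that $F$ is smooth and satisfies $\partial_zF=\Delta F$ on $\Omega\times(0,Z]$. Then the minimum of $F$ over $\overline\Omega\times[0,Z]$ is attained on $(\overline\Omega\times\{0\})\cup(\partial\Omega\times[0,Z])$.*
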